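# Time to Recall: An Iterated-Logarithm Hierarchy for the Capacity of Excitatory Hopfield Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The block-cyclic Hopfield networks of Kumar, Khina, Mallmann-Trenn and Natale have only excitatory synapses, and their dense version removes random noise in a single synchronous update. We ask how much capacity each further update buys. Fix a flip probability $p\in(0,1/2)$ and require recovery within $T$ updates with probability $1-1/n$. We show that the logarithm of the largest number of limit cycles of an excitatory network on $n$ neurons lies between $\Omega(n/L)$ and $O(n(\log L)^3/L)$, where $L$ is the $T$-fold iterated logarithm of $n$. In particular, $\log^* n-O(1)$ updates are necessary, and $\log^* n$ are sufficient, to recall exponentially many memories. The upper bound holds for every wiring and all nonnegative weights. For one update we determine the exact order, for weights of either sign. It follows that the exponent $n/(\log n)^2$ of the block-cyclic architecture is optimal at its noise level and speed, and that a second update already exceeds it.

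## 1 Introduction

An associative memory is judged by how much it stores, how much noise it tolerates, and how long it takes to answer. Work on Hopfield networks with superpolynomially many attractors has concentrated on the first two. The third matters particularly for sequence memory, because a network that generates a rhythm or keeps time produces wrong outputs until it has recovered.

Kumar, Khina, Mallmann-Trenn and Natale [14] recently constructed synchronous asymmetric networks with $\exp(\Omega(n/(\log n)^2))$ limit cycles. The cycles have period $\exp(\Omega(\sqrt n/\log n))$ and tolerate flips with probability $\frac12-\Theta(1/\sqrt{\log n})$. Their dense construction has two further properties that are not part of their theorem: all weights are nonnegative, and the noise disappears after exactly one update. The price is that every stored bit occupies a whole block of neurons. This suggests a question:

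> *Is that price forced by the speed of recall? How does the capacity of an excitatory network grow if it is allowed two, three, or $T$ updates to recover?*

We show that each update replaces the redundancy per stored bit by roughly its logarithm.

**Informal Theorem** (Theorems 1–3). *Fix the noise level and require failure probability at most $1/n$. An optimal excitatory network that recovers in $T$ updates spends*

$$\Theta(\log n),\qquad(\log\log n)^{1+o(1)},\qquad(\log\log\log n)^{1+o(1)},\qquad\dots$$

*neurons per stored bit for $T=1,2,3,\dots$. It can spend a bounded number of neurons per bit if and only if $T\ge\log^*n-O(1)$.*

The paper makes three contributions.

- **A speed limit for excitatory networks.** We bound the capacity at every recovery time, with no assumption on degrees, weight sizes, or stored patterns. The main step is a way to pass through a layer of threshold neurons whose input errors have been correlated by earlier updates.
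- **A nearly matching construction.** We connect blocks through a code instead of a copy operation, so that the inverse error probability grows like a tower of exponentials. After $\log^*n$ updates the capacity is within a constant factor of Shannon's bound.
- **Optimality of the block-cyclic architecture.** No network that recovers equally reliably in one update, even with inhibition, improves the exponent of [14] for the number of cycles by more than a constant factor. The period, however, can be raised to the optimal $\exp(\Theta(n/(\log n)^2))$.

## 2 Related Work

The closest work is [14], from which we take the model and the use of blocks. For fixed points, Hillar and Tran [12] store $\exp(\Theta(\sqrt n))$ patterns that are recovered in one parallel update. Fiete, Schwab and Tran [6] store $\exp(\Theta(n/\log n))$ patterns with disjoint cliques and one asynchronous pass. Chaudhuri and Fiete [2] obtain $\exp(\Omega(n))$ patterns from expander graphs, with asynchronous dynamics and a small constant error fraction. None of these papers bounds capacity in terms of recovery time.

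Recovery times have been studied for particular systems. Komlós and Paturi [13] prove convergence in $O(\log\log n)$ steps for Hebbian networks with $O(n/\log n)$ random patterns. Expander codes are decoded in $O(\log n)$ parallel rounds [18], and Gallager's tree analysis [7] gives errors that decay doubly exponentially in the number of rounds. Hajek, Wu and Xu [8] recover a hidden community with $\log^*n+O(1)$ rounds of belief propagation, an earlier instance of tower-type convergence in message passing. The circuit depth needed to *encode* good codes with linearly many wires is studied in [3]. We bound decoders and leave the number of wires unrestricted. We know of no earlier bound of the form of Theorem 2.

Several ingredients are borrowed. The construction places bits on the edges of a graph, as in Tanner codes [19], and is analyzed on a tree, as in [7]. It uses the standard dual-rail method to remove negative weights. Exponentially long orbits in monotone networks are due to Enciso and Just [4]. The upper bound uses random sparsification in the spirit of Maurey's empirical method [15], and our anchors are a form of disambiguation of a partial concept class [1].

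## 3 Setup: Recovery Time

A network has states $x\in\{\pm1\}^n$, a real weight matrix with zero diagonal, and the synchronous update map $F_i(x)=\operatorname{sign}(\sum_jw_{ij}x_j)$. A neuron with zero input keeps its state. The network is *excitatory* if all $w_{ij}\ge0$. A *limit cycle* is a periodic orbit of $F$.

A *threshold layer* is a map $f:\{\pm1\}^n\to\{\pm1\}^n$ with $f_i(y)=\operatorname{sign}\langle w_i,y\rangle$, where $\langle w_i,y\rangle$ never vanishes. Adding a small positive diagonal to the weights shows that $F$ is a threshold layer, with nonnegative weights if the network is excitatory.

Let $x^p$ be obtained from $x$ by flipping each coordinate independently with probability $p$. Throughout, $\theta=1-2p$.

**Definition 1** (Robustness in time $T$). A limit cycle $\mathcal C$ is *$(p,\rho,T)$-robust* if
$$\Pr[F^T(x^s)=F^T(x)]\ge1-\rho\qquad\text{for all }x\in\mathcal C\text{ and }s\in[0,p].$$
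We write $\Sigma(p,\rho,T)$ for the union of all such cycles.

An upper bound on $|\Sigma|$ bounds both the number of robust cycles and their periods. Definition 1 requires recovery in the correct phase. Proposition 4 shows that for excitatory networks this follows from merely returning to the cycle.

Logarithms are natural. Put
$$L_0(u)=u,\qquad L_{t+1}(u)=\max\{2,\log L_t(u)\},$$
and let $\log^*u$ be the least $t$ with $L_t(u)\le2$. This differs from the usual definition by $O(1)$.

## 4 Analytical Tools

Besides standard concentration inequalities, we use the following results.

- **Harris's inequality [9].** Under a product measure on a discrete cube, two increasing events are nonnegatively correlated, and so are two decreasing events.
- **Feige's inequality [5].** If $X$ is a sum of independent nonnegative variables, each of mean at most $1$, then $\Pr[X<\mathbb EX+a]\ge\min\{a/(1+a),1/13\}$ for every $a>0$.
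- **Haussler's packing bound [10].** A subset of $\{\pm1\}^n$ with VC dimension $D\ge1$ and pairwise Hamming distances greater than $\varepsilon n$, where $0<\varepsilon\le1$, has at most $e(D+1)(2e/\varepsilon)^D\le(30/\varepsilon)^D$ elements. The last bound also holds for $D=0$.
- **The Khatri–Šidák inequality [17].** Standard Gaussian measure satisfies $\gamma(A\cap S)\ge\gamma(A)\gamma(S)$ for every origin-symmetric convex set $A$ and origin-symmetric slab $S$.
- **The Erdős–Sachs theorem [11].** For $K\ge8$ and $g\ge3$ there is a $K$-regular graph of girth at least $g$ on at most $K^g$ vertices.

For $\beta\le1/2$, an $N$-element set has at most $e^{Nh(\beta)}$ subsets of size at most $\beta N$, where $h$ is the binary entropy in nats.

We also need two lemmas, proved in Appendix A.

**Lemma 1.** *Let $a_j$ be independent Bernoulli variables with means $\pi_j\le1-\delta$, and let $X=\sum_jw_ja_j$ with $w_j\ge0$. Then $\Pr[X\le\mathbb EX]\ge\delta/26$.*

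**Lemma 2.** *There is an absolute constant $C_0$ such that, for all large $K$, there is a random $K\times K$ matrix $B$ with zero diagonal and the following properties.*

1. *Its law is invariant under conjugation by signed permutation matrices.*
2. *Almost surely, no row is orthogonal to a vector of odd integers.*
3. *With probability at least $2^{-K/4}$ it is **good**, meaning that every row $b$ satisfies*
$$\sum_jb_j\ge1,\qquad\sum_jb_j^2\le C_0,\qquad\max_j|b_j|\le K^{-1/3}.\tag{1}$$

## 5 Capacity Within $T$ Updates

In a block cycle, a block copies the majority of its predecessor, so a block that makes an error is never corrected. We let each block consult many others.

**Definition 2** (Coded block architecture). Let $G$ be a $K$-regular graph and let $d$ be odd. Give each vertex $v$ a matrix $B^v$ with zero diagonal, indexed by the edges at $v$.

1. For each vertex $v$, edge $e\ni v$ and sign $\sigma$, create a block $(v,e,\sigma)$ of $d$ neurons.
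2. For each edge $e'=\{v,v'\}\ne e$, connect every neuron of the block $(v',e',\sigma\operatorname{sign}B^v_{ee'})$ to every neuron of $(v,e,\sigma)$, with weight $|B^v_{ee'}|$.

A word $x\in\{\pm1\}^{E(G)}$ is represented by giving each block $(v,e,\sigma)$ the sign $\sigma x_e$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $n$ be sufficiently large, let $T\ge1$, and let $p\in(0,1/2)$ satisfy $\theta\ge n^{-1/4}$. Then some excitatory network on $n$ neurons has a family $\mathcal A$ of limit cycles such that:*

1. *(**Number of limit cycles**) $|\mathcal A|\ge\exp\big(c\,\theta^2n/L_T(n)\big)$.*
2. *(**Periods**) Every cycle in $\mathcal A$ has period at least $\exp(c\,\theta^2n/\log n)$.*
3. *(**Recovery time**) Every cycle in $\mathcal A$ is $(p,1/n,T)$-robust.*

*Proof sketch.* Take $G$ of large girth and draw the matrices from Lemma 2. In expectation, exponentially many words satisfy (1) at every vertex after a change of signs. For such a word, the first update reduces the error probability to $\exp(-\Omega(\theta^2d))$. Each later update turns an error probability $\varepsilon$ into $\exp(-\Omega(1/\varepsilon))$, until it is polynomially small in $n$. So blocks of size $O(L_T(n)/\theta^2)$ suffice. A separate clock supplies the period. The full proof is in Appendix B.1.

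*Remark 1.* Fano's inequality gives $\log|\Sigma(p,1/n,T)|=O(\theta^2n+1)$ for every network and every $T$. Theorem 1 reaches this order at $T=\log^*n$.

*Remark 2.* The coded part can also carry sequences. Arrange $\ell$ copies of its blocks in a ring, each copy reading from the previous one. Any cyclic sequence of $\ell$ stored words then rotates around the ring, and each word is corrected exactly as before.

## 6 Limits on the Speed of Recall

Our main result is that no excitatory network does substantially better.

**Theorem 2.** *For every $p\in(0,1/2)$ there is a constant $C_p$ such that every excitatory network on $n$ neurons satisfies*
$$|\Sigma(p,\rho,T)|\le\exp\Big(C_p\,n\,\frac{(\log L)^3}{L}\Big),\qquad L=L_T(1/\rho),$$
*for all $T\ge1$ and $\rho\in(0,1/2)$.*

*Proof sketch.* Call $z$ a $\delta$-anchor of a random state if each neuron agrees with $z$ with probability at least $\delta$. At time $0$, a single vector is a $p$-anchor for all noisy memories. At time $T$, distinct memories cannot share a $\delta$-anchor with $\delta>\rho$. We show that an update multiplies the number of anchors needed by at most $e^{n\sqrt\delta}$, provided $\delta$ is lowered to $\exp(-\delta^{-7})$. These costs decrease so quickly that the first update, which is estimated separately, dominates their sum. The full proof is in Appendix B.2.

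**Corollary.** *Fix $p\in(0,1/2)$ and $0<R\le c\theta^2$. The least $T$ for which an excitatory network on $n$ neurons has at least $e^{Rn}$ limit cycles that are $(p,1/n,T)$-robust is $\log^*n-O_{p,R}(1)$.*

*Proof.* By Theorem 1, $T=\log^*n$ suffices. Conversely, Theorem 2 forces $L_T(n)=O_{p,R}(1)$, and hence $\log^*n\le T+O_{p,R}(1)$. ∎

For one update we can allow inhibition, remove the factor $(\log L)^3$, and track the noise level.

**Theorem 3.** *Let $p\in(0,1/2)$ and $0<\rho\le(p/52)^4$. Every network on $n$ neurons, with arbitrary real weights, satisfies*
$$|\Sigma(p,\rho,1)|\le\exp\Big(\frac{40\,\theta^2n}{p^3\log(1/\rho)}\Big).$$

*Proof sketch.* The robust states in a Hamming ball of radius $r$ have an image under $F$ of VC dimension $O(\theta^2r/(p^3\log(1/\rho)))$. This image again consists of robust states. We cover it by balls of radius $r/2$ and iterate. See Appendix B.3.

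*Remark 3.* The dense architecture of [14] has $d=\Theta((\log n)^2)$ and $\theta^2=4(\log n)/d$. The proof given there shows that its cycles are $(p,1/n,1)$-robust. At these parameters Theorem 3 gives $\log|\Sigma|=O(n/(\log n)^2)$, which matches their count. At the same noise level, Theorem 1 gives periods $\exp(\Omega(n/(\log n)^2))$ with one update, and $\exp(\Omega(n/(\log n\log\log n)))$ cycles with two.

Finally, an excitatory network cannot evade Theorem 2 by returning to its cycle in the wrong phase.

**Proposition 4.** *Let $\mathcal C$ be a limit cycle of an excitatory network and let $\rho<1/2$. Suppose that $\Pr[F^T(x^s)\in\mathcal C]\ge1-\rho$ for all $x\in\mathcal C$ and $s\in[0,p]$. Then $\mathcal C$ is $(p,3\rho/2,T)$-robust.*

The proof is in Appendix B.4.

## 7 Conclusion

In excitatory Hopfield networks, each additional update takes about one logarithm of the redundancy that reliable recall requires. Plain blocks are optimal for immediate recall. Exponential capacity at vanishing error cannot be reached in bounded time, but $\log^*n$ updates are enough.

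**Limitations.** For $T\ge2$ our bounds differ by a factor $(\log L)^3$, and Theorem 2 does not capture the dependence on $\theta$ as $p\to1/2$. Its proof relies on nonnegative weights, and we do not know whether inhibition allows exponential capacity in bounded time. The upper bounds weaken when the failure probability tends to zero more slowly than polynomially. The construction is probabilistic and has large constants, and we report no simulations.

## References

[1] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.

[2] R. Chaudhuri, I. Fiete. Associative content-addressable networks with exponentially many robust stable states. arXiv:1704.02019.

[3] A. Drucker, Y. Li. On the minimum depth of circuits with linear number of wires encoding good codes. arXiv:2402.00378.

[4] G. Enciso, W. Just. Large attractors in cooperative bi-quadratic Boolean networks. Part I. arXiv:0711.2799.

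[5] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. *SIAM J. Comput.* 35, 2006.

[6] I. Fiete, D. Schwab, N. Tran. A binary Hopfield network with $1/\log(n)$ information rate and applications to grid cell decoding. arXiv:1407.6029.

[7] R. Gallager. *Low-Density Parity-Check Codes.* MIT Press, 1963.

[8] B. Hajek, Y. Wu, J. Xu. Recovering a hidden community beyond the Kesten–Stigum threshold in $O(|E|\log^*|V|)$ time. arXiv:1510.02786.

[9] T. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[10] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A* 69, 1995.

[11] P. Erdős, H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle-Wittenberg* 12, 1963.

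[12] C. Hillar, N. Tran. Robust exponential memory in Hopfield networks. arXiv:1411.4625.

[13] J. Komlós, R. Paturi. Convergence results in an associative memory model. *Neural Networks* 1, 1988.

[14] A. Kumar, A. Khina, F. Mallmann-Trenn, E. Natale. Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611.

[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[16] P. Seymour. On incomparable collections of sets. *Mathematika* 20, 1973.

[17] Z. Šidák, *J. Amer. Statist. Assoc.* 62, 1967, 626–633; C. Khatri, *Ann. Math. Statist.* 38, 1967, 1853–1867.

[18] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inform. Theory* 42, 1996.

[19] R. M. Tanner. A recursive approach to low complexity codes. *IEEE Trans. Inform. Theory* 27, 1981.

## Appendix A: Proofs of the Auxiliary Lemmas

### A.1 Proof of Lemma 1

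Discard zero weights and order the rest as $w_1\ge w_2\ge\cdots$. If $\sum_j\pi_j<1/2$, then $\Pr[X=0]\ge1/2$.

Otherwise let $k$ be least with $\pi_1+\dots+\pi_k\ge1/2$. Then $a_1=\dots=a_k=0$ with probability at least $\delta/2$. Put $X'=\sum_{j>k}w_ja_j$. By Feige's inequality for $X'/w_k$, with probability at least $1/13$ we have
$$X'<\mathbb EX'+w_k/2\le\mathbb EX.$$
The two events are independent. ∎

### A.2 Proof of Lemma 2

Fix $\alpha>0$ so small that $\alpha\log(12/\alpha)-\log(1-\alpha)<\frac14\log2$, and put $m=\lceil\alpha K\rceil$. Let $a_1,\dots,a_K$ be independent standard Gaussian vectors in $\mathbb R^m$. Set
$$B_{ij}=-\frac4m\langle a_i,a_j\rangle\quad(i\ne j),\qquad B_{ii}=0.$$
Property 1 is clear. Property 2 holds because $\langle a_i,\sum_{j\ne i}s_ja_j\rangle\ne0$ almost surely, for each of the countably many vectors $s$ of odd integers.

**Step 1: A sufficient condition for goodness.** Put $g=K^{-1/2}\sum_ia_i$ and $c_i=a_i-g/\sqrt K$. Then $g$ is standard Gaussian and independent of $(c_i)$. For large $K$, with probability at least $1/2$,
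$$\tfrac34m\le|c_i|^2\le2m,\qquad|\langle c_i,c_j\rangle|\le K^{3/5}\ \ (i\ne j),\qquad\|(c_1,\dots,c_K)\|_{\rm op}\le3\sqrt K.\tag{2}$$
The first two bounds follow from Bernstein's inequality, since $\langle c_i,c_j\rangle$ is a sum of $m$ independent subexponential variables of mean $\mathbf 1_{i=j}-1/K$. The third follows from the standard norm bound for the Gaussian matrix $(a_1,\dots,a_K)$, of which $(c_1,\dots,c_K)$ is a projection.

Assume (2), and suppose that $g$ lies in
$$Q=\{g:\ |g|^2\le m/8,\ \ \sqrt K\,|\langle c_i,g\rangle|\le m/8\text{ for all }i\}.$$
Then $|\langle a_i,a_j\rangle-\langle c_i,c_j\rangle|\le3m/(8K)\le1$ for all $i,j$. In particular $|a_i|^2\ge m/2$, so
$$\sum_jB_{ij}=\frac4m\big(|a_i|^2-\sqrt K\langle c_i,g\rangle-|g|^2\big)\ge1.$$
Next, $|B_{ij}|\le4(K^{3/5}+1)/m\le K^{-1/3}$. Finally,
$$\sum_j\langle a_i,a_j\rangle^2\le2\cdot9K\cdot2m+2K\le38Km,$$
so $\sum_jB_{ij}^2\le608/\alpha=:C_0$. Thus $B$ is good.

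**Step 2: The measure of $Q$.** Put $\lambda=\alpha/12$. Comparing densities gives $\gamma(Q)\ge\lambda^m\gamma(Q/\lambda)$. By Markov's inequality, the ball defining $Q/\lambda$ has measure at least $1-8\lambda^2\ge1/2$. By Chebyshev's inequality, each of the $K$ slabs has measure at least $1-128\lambda^2K/m\ge1-\alpha$. The Khatri–Šidák inequality now gives
$$\Pr[B\text{ is good}]\ge\tfrac14\lambda^m(1-\alpha)^K\ge2^{-K/4}$$
for large $K$. ∎

## Appendix B: Proofs of the Main Results

### B.1 Proof of Theorem 1

Robustness in time $T$ implies robustness at all later times, so we may assume $T\le\log^*n$. Write $L_t=L_t(n)$. Let $q\ge7$ be an absolute constant, fixed in Step 2. Put $K=\lceil(\log n)^4\rceil$, and let $d$ be the least odd integer that is at least $2C_0qL_T/\theta^2$.

There is a $K$-regular graph of girth greater than $2T$ with at most $K^{2T+2}=n^{o(1)}$ edges. Since $n/d\ge n^{1/2-o(1)}$, disjoint copies of it form a graph $G$ with $N$ edges, where $n/(16d)\le N\le n/(8d)$. Draw the matrices $B^v$ independently from Lemma 2. The coded block architecture has $4Nd\le n/2$ neurons.

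Block sums are odd, so almost surely no neuron ever has zero input. From time $1$ on, all neurons of a block therefore agree.

**Step 1: Stored words.** Call $x\in\{\pm1\}^{E(G)}$ *admissible* if the matrix $(x_eB^v_{ee'}x_{e'})_{e,e'}$ is good for every $v$. There are $2N/K$ vertices, so each $x$ is admissible with probability at least $2^{-N/2}$.

Fix $x$ and a block $(v,e,\sigma)$, and write $b_{e'}=x_eB^v_{ee'}x_{e'}$. Let $S_{e'}$ be the sum over the input block attached to $e'$, multiplied by that block's correct sign. The input to the block, multiplied by its own correct sign $\sigma x_e$, equals
$$\sum_{e'\ne e}b_{e'}S_{e'}.\tag{3}$$
Without noise, every $S_{e'}$ equals $d$. By (1), admissible words are fixed points.

**Step 2: The error recursion.** Condition on $x$ being admissible. The matrices remain independent. After the change of signs by $x$, they have a common law that is invariant under permutations of the indices. Apply noise of level $s\le p$. Probabilities in this step refer to both the matrices and the noise.

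We claim that, for $1\le t\le T$, all blocks have the same probability $\varepsilon_t$ of being wrong at time $t$, and that
$$\varepsilon_t\le L_{T-t}^{-q}.\tag{4}$$

For $t=1$, the law of (3) is the same for all blocks. Given the matrices, its mean is at least $\theta d$. Hoeffding's inequality gives
$$\varepsilon_1\le\exp\Big(-\frac{\theta^2d}{2C_0}\Big)\le e^{-qL_T}\le L_{T-1}^{-q}.$$

Suppose the claim holds at some $t<T$. Let $U_t(v,e)$ be the set of endpoints of the non-backtracking walks of length at most $t$ that start at $v$ and do not begin with $e$. At time $t$, each block $(v,e,\pm)$ is determined by the matrices and the initial noise at the vertices of $U_t(v,e)$. By the girth condition, the sets $U_t(v',e')$ for $e'=\{v,v'\}\ne e$ are pairwise disjoint and avoid $v$.

Hence, given $B^v$, the error indicators $I_{e'}$ of the input blocks of $(v,e,\sigma)$ are independent Bernoulli variables of mean $\varepsilon_t$. It follows that $\varepsilon_{t+1}$ is again the same for all blocks.

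We have $S_{e'}=d(1-2I_{e'})$ and $\varepsilon_t\le1/4$. By (3), an error at time $t+1$ requires
$$\sum_{e'}b_{e'}(I_{e'}-\varepsilon_t)\ge\Big(\frac12-\varepsilon_t\Big)\sum_{e'}b_{e'}\ge\frac14.$$
Bernstein's inequality and (1) give
$$\varepsilon_{t+1}\le\exp\Big(-\frac{1/32}{C_0\varepsilon_t+K^{-1/3}/12}\Big)\le\exp\big(-c_1\min\{L_{T-t}^{\,q},K^{1/3}\}\big),$$
where $c_1>0$ is absolute. Choose $q$ with $c_12^{q-1}\ge q$. Then
$$c_1L_{T-t}^{\,q}\ge qL_{T-t}\ge q\log L_{T-t-1}.$$
Also $c_1K^{1/3}\ge q\log n\ge q\log L_{T-t-1}$ for large $n$. This proves (4). In particular, $\varepsilon_T\le n^{-7}$.

**Step 3: Fixing the weights.** Take a grid in $[0,p]$ with at most $n^3$ points and spacing at most $n^{-3}$. For given matrices, let $\Phi(x)$ be the sum, over the grid, of the probabilities that $x$ is not recovered at time $T$. Step 2 gives
$$\mathbb E[\Phi(x)\mid x\text{ admissible}]\le n^3\cdot n\cdot n^{-7}=n^{-3}.$$
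By Markov's inequality, the expected number of admissible words with $\Phi(x)\le2n^{-3}$ is at least $2^N\cdot2^{-N/2}/2$. Fix matrices with at least $2^{N/2-1}$ such words.

Changing the noise level by $n^{-3}$ changes any probability by at most $n^{-2}$. So each of these words is recovered at time $T$ with probability at least $1-3n^{-2}$, at every level $s\le p$.

**Step 4: The clock.** Let $\omega$ generate the multiplicative group of $\mathbb F_{2^m}$. In the basis $1,\omega,\dots,\omega^{m-1}$, multiplication by $\omega$ replaces each bit by one old bit or by the XOR of two old bits.

Represent each bit by two neurons, holding the bit and its negation. Each new value is then an OR of two ANDs of two old values, with repetitions allowed. Both AND and OR are majorities of three inputs, one of them constant. Each of the two constants is held by a pair of neurons that copy one another. This gives a network of $6m+4$ neurons, each computing a majority of three inputs, that multiplies by $\omega$ every two updates. Started from a nonzero field element, it enters a cycle whose period is a multiple of $2^m-1$.

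Replace each neuron by a block of $d'=\lceil54\theta^{-2}\log n\rceil$ neurons, and each connection by a complete bipartite one. Choose $m$ maximal with $(6m+4)d'\le n/2$, so that $m=\Omega(\theta^2n/\log n)$. Let all neurons not yet used copy a constant block.

Under noise of level at most $p$, the input of a clock neuron, multiplied by its correct sign, has mean at least $\theta d'$. Its squared weights sum to at most $9d'$. By Hoeffding's inequality, the neuron is wrong after one update with probability at most $\exp(-\theta^2d'/18)\le n^{-3}$.

**Step 5: Conclusion.** Take the disjoint union of the two networks. Each word from Step 3, together with the clock cycle, gives a different limit cycle. Its period is at least $2^m-1$, and its failure probability at time $T$ is at most $4n^{-2}\le1/n$. Since $N=\Omega(\theta^2n/L_T)$, all three statements follow. ∎

### B.2 Proof of Theorem 2

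**Definition 3** (Anchor). A vector $z\in\{\pm1\}^n$ is a *$\delta$-anchor* of a random vector $X$ if $\Pr[X_j=z_j]\ge\delta$ for every $j$.

We first treat one layer with independent inputs.

**Lemma 3** (Independent inputs). *There are absolute constants $\tau_0,C_1>0$ with the following property. Let $f$ be a threshold layer, $z\in\{\pm1\}^n$, $0<\delta\le1/2$ and $0<\tau\le\tau_0$. Put*
$$\delta'=\exp\Big(-\frac{5\log(1/\tau)}{\tau\delta}\Big).$$
*There is a set $Z\subseteq\{\pm1\}^n$ with $\log|Z|\le C_1n\tau\log^2(1/\tau)$ such that, whenever $Y$ has independent coordinates and $\delta$-anchor $z$, the vector $f(Y)$ has a $\delta'$-anchor in $Z$.*

*Proof.* Put $a_j=\mathbf 1[Y_j\ne z_j]$ and $\pi_j=\mathbb Ea_j\le1-\delta$. A *sketch* $\xi\in\{0,1\}^n$ is a vector of independent Bernoulli variables with means $\tau\pi_j$. We show that a few sketches determine most coordinates of an anchor.

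Let $\Lambda$ be a linear form with nonnegative coefficients, and put
$$\eta=\Big(\frac\delta{26}\Big)^2\exp\Big(-\frac{4\log(1/\tau)}{\tau\delta}\Big).$$
For small $\tau_0$ we have $\eta/2\ge\delta'$. Call a number $u$ *central* for $\Lambda$ if
$$\Pr[\Lambda(a)\le u]\ge\eta\qquad\text{and}\qquad\Pr[\Lambda(a)\ge u]\ge1/2.$$

**Step 1: A sketch is rarely too low.** We claim that
$$\Pr[\Lambda(\xi)/\tau\le u]\ge\tau^2\quad\Longrightarrow\quad\Pr[\Lambda(a)\le u]\ge\eta.\tag{5}$$
Ignore the coordinates with $\pi_j=0$. Let $E$ be the event on the left, and put $\pi'_j=\mathbb E[\xi_j\mid E]/\tau$. Then $\Lambda(\pi')\le u$. Since $E$ is decreasing, Harris's inequality gives $\pi'_j\le\pi_j$.

Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. For Bernoulli parameters $r'\le r$, the relative entropy of $r'$ with respect to $r$ is at least $(r-r')^2/(2r)$. Therefore
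$$\sum_j\frac{\tau(\pi_j-\pi'_j)^2}{2\pi_j}\le\log\frac1{\Pr[E]}\le2\log\frac1\tau.$$
Let $\nu$ and $\nu'$ be the product Bernoulli laws with means $\pi$ and $\pi'$. Since $1-\pi_j\ge\delta$,
$$\mathbb E_\nu\Big(\frac{d\nu'}{d\nu}\Big)^2=\prod_j\Big(1+\frac{(\pi_j-\pi_j')^2}{\pi_j(1-\pi_j)}\Big)\le\exp\Big(\frac{4\log(1/\tau)}{\tau\delta}\Big).$$
Lemma 1 gives $\nu'(\Lambda\le u)\ge\delta/26$. The Cauchy–Schwarz inequality then gives $\nu(\Lambda\le u)\ge\eta$, which proves (5).

A real random variable $V$ with distribution function $H$ satisfies $\Pr[H(V)<\tau^2]\le\tau^2$. By (5), the random number $\Lambda(\xi)/\tau$ therefore violates the first centrality condition with probability at most $\tau^2$.

**Step 2: A sketch is often low enough.** Generate $\xi$ from $a$ by keeping each $1$ independently with probability $\tau\le1/2$. Given $a$, Lemma 1 shows that $\Lambda(\xi)/\tau\le\Lambda(a)$ with probability at least $1/52$. So, with probability at least $1/104$, the number $\Lambda(\xi)/\tau$ is at most a fixed median of $\Lambda(a)$. Every number at most that median satisfies the second centrality condition.

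Take $k=\lceil104\log(1/\tau)\rceil$ independent sketches $\xi^1,\dots,\xi^k$, and put
$$\Lambda^*=\min_{r\le k}\Lambda(\xi^r)/\tau.$$
Then $\Lambda^*$ fails to be central with probability at most $(1-1/104)^k+k\tau^2\le2\tau$.

**Step 3: Guessing the outputs.** Write
$$\langle w_i,Y\rangle=\langle w_i,z\rangle+P_i(a)-N_i(a),$$
where $P_i$ and $N_i$ are linear forms with nonnegative coefficients and disjoint supports. They depend only on $w_i$ and $z$. Set $g_i=+1$ if $\langle w_i,z\rangle+P_i^*-N_i^*\ge0$, and $g_i=-1$ otherwise.

Suppose that $P_i^*$ and $N_i^*$ are both central, and regard them as fixed numbers. If $g_i=+1$, then $f_i(Y)=g_i$ whenever $P_i(a)\ge P_i^*$ and $N_i(a)\le N_i^*$. These two events are independent, so
$$\Pr[f_i(Y)=g_i]\ge\eta/2\ge\delta'.$$
The case $g_i=-1$ is symmetric.

**Step 4: Counting.** The expected number of indices $i$ for which centrality fails is at most $4\tau n$. The expected total number of ones in the sketches is at most $k\tau n$. By Markov's inequality, some outcome has at most $12\tau n$ failures and at most $3k\tau n$ ones. Replacing $g_i$ by a most likely value of $f_i(Y)$ at each failure gives a $\delta'$-anchor.

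The vector $g$ is a function of $f$, $z$, $\tau$ and the sketches alone. Let $Z$ consist of all vectors within Hamming distance $12\tau n$ of some $g$ computed from $k$ binary vectors with at most $3k\tau n$ ones in total. This set does not depend on the law of $Y$, and
$$\log|Z|\le kn\,h(3\tau)+n\,h(12\tau)\le C_1n\tau\log^2(1/\tau).\qquad∎$$

After the first update, the inputs are no longer independent. Call a random vector in $\{\pm1\}^n$ *monotone* if it is a coordinatewise nondecreasing function of finitely many independent signs. In an excitatory network, $F^t(x^p)$ is monotone for every $x$ and $t$. The next lemma restores independence by mixing several runs of the network.

**Lemma 4** (Recombination). *Let $X^1,\dots,X^M$ be independent copies of a monotone vector $X$. Let $Y_j=X_j^{J_j}$, where the indices $J_j$ are uniform on $\{1,\dots,M\}$ and independent of each other and of the copies. Then, for every threshold layer $f$ with nonnegative weights, every $i$ and every sign $\sigma$,*
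$$\Pr[f_i(Y)=\sigma]\le M\Pr[f_i(X)=\sigma]^{1/M}.$$

*Proof.* The vector $-X$ is also monotone, so we may take $\sigma=-1$. We may also assume $\Pr[f_i(X)=-1]<1$. Condition on the indices, and put
$$S_m(y)=\sum_{j:\,J_j=m}w_{ij}y_j.$$
Take any $\beta\in(0,1]$ with $\beta^M>\Pr[f_i(X)=-1]$. Let $u_m$ be least with $\Pr[S_m(X)\le u_m]\ge\beta$.

The events $\{S_m(X)\le u_m\}$ are decreasing in the underlying signs. By Harris's inequality,
$$\Pr\Big[\langle w_i,X\rangle\le\sum_mu_m\Big]\ge\beta^M>\Pr[\langle w_i,X\rangle\le0].$$
Hence $\sum_mu_m>0$.

Now $\langle w_i,Y\rangle=\sum_mS_m(X^m)$. If this sum is negative, then $S_m(X^m)<u_m$ for some $m$. This has probability at most $M\beta$. Let $\beta$ decrease to $\Pr[f_i(X)=-1]^{1/M}$. ∎

**Lemma 5** (Monotone inputs). *There is an absolute constant $\delta_*>0$ with the following property. Let $f$ be a threshold layer with nonnegative weights, $z\in\{\pm1\}^n$ and $0<\delta\le\delta_*$. There is a set $Z$ with $\log|Z|\le n\sqrt\delta$ such that, whenever $X$ is monotone with $\delta$-anchor $z$, the vector $f(X)$ has an $\exp(-\delta^{-7})$-anchor in $Z$.*

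*Proof.* Put
$$M=\lceil\delta^{-2}\rceil,\qquad\delta'=\exp(-\delta^{-4}),\qquad\delta''=(\delta\delta'/M)^M.$$
For small $\delta$ we have $\log(1/\delta'')\le4\delta^{-6}\le\delta^{-7}$. Call a sign $\sigma$ *rare at $i$* if $\Pr[f_i(X)=\sigma]<\delta''$. Each $i$ has at most one rare sign, and it suffices to find a vector in $Z$ with no rare signs.

Form $Y$ as in Lemma 4. Given the copies $X^1,\dots,X^M$, its law $\nu$ is a product measure. Define two sets that depend on the copies:

- $D_1$ is the set of $j$ such that no copy has $X_j^m=z_j$.
- $D_2$ is the set of $i$ that have a rare sign $\sigma$ with $\nu(f_i=\sigma)\ge\delta'$.

Each $j$ lies in $D_1$ with probability at most $(1-\delta)^M\le\delta$. If $\sigma$ is rare at $i$, Lemma 4 gives
$$\mathbb E\,\nu(f_i=\sigma)\le M(\delta'')^{1/M}=\delta\delta'.$$
So each $i$ lies in $D_2$ with probability at most $\delta$. By Markov's inequality we can fix the copies so that $|D_1|,|D_2|\le3\delta n$.

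Flip $z$ on $D_1$ to obtain $z'$, which is a $(1/M)$-anchor of $\nu$. Apply Lemma 3 to $z'$, with anchor level $1/M$ and $\tau=\delta$. For small $\delta$ we have $5M\log(1/\delta)/\delta\le\delta^{-4}$. The resulting set $Z(z')$ therefore contains a vector $z''$ with $\nu(f_i=z_i'')\ge\delta'$ for all $i$.

By the definition of $D_2$, the sign $z_i''$ can be rare only if $i\in D_2$. Flipping at most $3\delta n$ coordinates of $z''$ thus removes all rare signs.

Let $Z$ consist of all vectors within distance $3\delta n$ of $Z(z')$, for some $z'$ within distance $3\delta n$ of $z$. This set does not depend on the law of $X$. For small $\delta$,
$$\log|Z|\le2n\,h(3\delta)+C_1n\delta\log^2(1/\delta)\le n\sqrt\delta.\qquad∎$$

*Proof of Theorem 2.* Write $\Sigma=\Sigma(p,\rho,T)$. Since $|\Sigma|\le2^n$ and $L\ge2$, we may assume that $L$ exceeds a large constant depending only on $p$. In particular, $L_{t+1}(1/\rho)=\log L_t(1/\rho)$ for all $t<T$. Put
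$$u_1=L/8,\qquad u_{t+1}=e^{7u_t},\qquad\delta_t=e^{-u_t}.$$
We construct sets $Z_t$ such that $F^t(x^p)$ has a $\delta_t$-anchor in $Z_t$ for every $x\in\{\pm1\}^n$.

**Step 1: The first update.** Every $x^p$ has independent coordinates and has the all-ones vector as a $p$-anchor. Apply Lemma 3 with $\delta=p$ and $\tau=5\log u_1/(pu_1)$. Since $1/u_1\le\tau\le\tau_0$, we have $5\log(1/\tau)/(\tau p)\le u_1$. We obtain $Z_1$ with
$$\log|Z_1|=O_p\big(n(\log L)^3/L\big).$$

**Step 2: Later updates.** We have $\delta_{t+1}=\exp(-\delta_t^{-7})$. Apply Lemma 5 to each element of $Z_t$, and let $Z_{t+1}$ be the union of the resulting sets. Then
$$\log|Z_T|\le\log|Z_1|+n\sum_{t\ge1}\sqrt{\delta_t}\le\log|Z_1|+2ne^{-L/16}=O_p\big(n(\log L)^3/L\big).$$

**Step 3: Anchors identify memories.** We have $8u_{t+1}\le e^{8u_t}$. By induction, $8u_t\le L_{T+1-t}(1/\rho)$ for $t\le T$. Hence $u_T<\log(1/\rho)$, that is, $\delta_T>\rho$.

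For $x\in\Sigma$, each coordinate of $F^T(x^p)$ differs from that of $F^T(x)$ with probability at most $\rho$. So the only possible $\delta_T$-anchor is $F^T(x)$, and $F^T(\Sigma)\subseteq Z_T$. Since $F$ permutes $\Sigma$, we conclude that $|\Sigma|\le|Z_T|$. ∎

### B.3 Proof of Theorem 3

Write $\Sigma=\Sigma(p,\rho,1)$, which we may assume is nonempty. Put $\kappa=4\theta^2/(p^3\log(1/\rho))$.

**Step 1: Local VC dimension.** Let $U$ be a Hamming ball with center $x^\circ$ and radius $r$. We claim that $F(\Sigma\cap U)$ has VC dimension at most $\kappa r$.

Suppose that it shatters the coordinates $1,\dots,D$. For each $\sigma\in\{\pm1\}^D$, choose $x(\sigma)\in\Sigma\cap U$ with $F_j(x(\sigma))=\sigma_j$ for all $j\le D$. For uniform $\sigma$, Bessel's inequality gives
$$\sum_{j\le D}\big|\mathbb E[\sigma_jx(\sigma)]\big|^2\le\mathbb E|x(\sigma)-x^\circ|^2\le4r.$$
Fix $j$ such that $v=\mathbb E[\sigma_jx(\sigma)]$ satisfies $|v|^2\le4r/D$. Define
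$$\mu_l(\sigma)=\begin{cases}\theta\,(x_l(\sigma)-\sigma_jv_l)&\text{if }\theta|v_l|\le p,\\0&\text{otherwise.}\end{cases}$$
Then $\mathbb E[\sigma_j\mu(\sigma)]=0$, so some $\sigma$ has $\sigma_j\langle w_j,\mu(\sigma)\rangle\le0$. Fix this $\sigma$, and write $x=x(\sigma)$ and $\mu=\mu(\sigma)$. In both cases of the definition,
$$|\mu_l|\le1-p,\qquad|\mu_l-\theta x_l|\le\theta|v_l|/p.$$

Let $\nu$ be the law of $x^p$, which has mean $\theta x$. Let $\nu'$ be the product law on $\{\pm1\}^n$ with mean $\mu$. Under $\nu'$, each coordinate takes each sign with probability at least $p/2$. The form $\sigma_j\langle w_j,\cdot\rangle$ is thus a constant plus a sum as in Lemma 1, and its mean is at most $0$. Hence $\nu'(F_j\ne\sigma_j)\ge p/52$.

On the other hand, $\nu(F_j\ne\sigma_j)\le\rho$. By Cauchy–Schwarz and $1-\theta^2\ge2p$,
$$\sqrt\rho\le\Big(\frac p{52}\Big)^2\le\rho\prod_l\Big(1+\frac{(\mu_l-\theta x_l)^2}{1-\theta^2}\Big)\le\rho\exp\Big(\frac{2\theta^2r}{p^3D}\Big).$$
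This gives $D\le\kappa r$.

**Step 2: Halving the radius.** Let $M(r)$ be the largest number of points of $\Sigma$ in a ball of radius $r\le n$. Let $U$ be any ball of radius $r$. Choose a maximal subset of $F(\Sigma\cap U)$ with pairwise distances greater than $r/2$. By Step 1 and Haussler's bound, it has at most $(60n/r)^{\kappa r}$ points. The balls of radius $r/2$ around these points cover $F(\Sigma\cap U)$.

Since $F$ permutes $\Sigma$,
$$M(r)\le(60n/r)^{\kappa r}M(r/2).$$
Also $M(r)=1$ for $r<1$. Therefore
$$\log|\Sigma|=\log M(n)\le\kappa n\sum_{k\ge0}2^{-k}\log(60\cdot2^k)\le10\kappa n.\qquad∎$$

### B.4 Proof of Proposition 4

The map $F$ preserves the coordinatewise order. So $\mathcal C$ is an antichain: if $y\in\mathcal C$ and $y\le F^k(y)$, then $y\le F^k(y)\le F^{2k}(y)\le\dots\le y$ by periodicity.

Fix $x\in\mathcal C$, and put
$$A=\{y:F^T(y)=F^T(x)\},\qquad B=\{y:F^T(y)\in\mathcal C\setminus\{F^T(x)\}\}.$$
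No point of $A$ is comparable with a point of $B$. Let $a(s)$ and $b(s)$ be their probabilities under the law of $x^s$, and let $u$ and $v$ be the probabilities of their upward closures.

Each set lies in its own upward closure and outside that of the other. Harris's inequality gives $a\le u(1-v)$ and $b\le v(1-u)$. By Cauchy–Schwarz,
$$\sqrt a+\sqrt b\le1,$$
which is Seymour's inequality [16] for a product measure.

For $s\le p$ we have $a+b\ge1-\rho>1/2$, so $a=b$ is impossible. Since $a(0)=1$, continuity gives $a>b$ throughout $[0,p]$. Hence
$$2b\le2\sqrt{ab}\le1-a-b\le\rho,$$
and $a\ge1-\rho-b\ge1-3\rho/2$. ∎
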